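# Tower and Ackermann Bounds for the Geometric Buchberger Algorithm with the Cheapest Pair First

Claude

*Autonomous unpublished manuscript*

**Abstract**

The geometric Buchberger algorithm of Thomas builds a test set from the fundamental segments of an integer program with artificial variables. It is correct in whatever order the pairs are treated, and its final output has singly exponential size. We study the runs that always treat a cheapest pair, where cost is the sum of the artificial variables. As in the original algorithm, common parts of end points are not cancelled. We construct sparse matrices with $O(d)$ rows and columns and bounded entries on which every such run, under every tie-breaking term order, creates a coordinate that is at least half of a tower of $d$ twos. If ties between pairs are broken by degree, a tower of singly exponential height is also an upper bound. If they are broken arbitrarily, there is no primitive recursive bound. In contrast, the round-by-round order of the original algorithm takes at most doubly exponential time.

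KEY WORDS: INTEGER PROGRAMMING, TEST SETS, BUCHBERGER ALGORITHM, FUNDAMENTAL SEGMENTS, SELECTION STRATEGY, LOWER BOUNDS.

## 1 Introduction

Let $A$ be a non-negative integer $m\times n$ matrix with no zero column. Following Conti and Traverso [3], Thomas [13] treats the programs $Min\ cx : Ax=b,\ x\in\mathbf N^n$ through the extended programs $Min\ My+cx : y+Ax=b,\ (y,x)\in\mathbf N^{m+n}$. Her algorithm starts with one *fundamental segment* for each column of $A$ and adds reduced S-vectors until it has a test set. She proves termination by the Gordan–Dickson lemma and gives no bound. Since the reduced Gröbner basis has singly exponential size [12], [13], one may hope to improve termination to a comparable bound on the computation.

The proofs in [13] allow the pairs to be treated in any order. For a minimization problem a natural choice is a pair whose tails meet at a cheapest point. Buchberger's normal selection strategy [1] is such a rule. We take the cost to be the sum of the artificial variables and, as in [13], never cancel the common part of two end points. Put $\mathrm{tow}(0)=1$ and $\mathrm{tow}(j+1)=2^{\mathrm{tow}(j)}$, and let $L$ be the bit size of $A$. We prove three results about cheapest-first runs.

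1. On certain sparse matrices with $O(d)$ rows and columns and bounded entries, *every* such run creates at least $\mathrm{tow}(d-1)-O(1)$ segments. No choice of tie-breaking term order, of cheapest pair, or of reductions avoids this (Theorem 2.4.6).
2. If ties between cheapest pairs are broken by degree, the running time is at most $\mathrm{tow}(2^{\mathrm{poly}(L)})$ (Theorem 3.1.3). The worst case of this rule is therefore a tower, although we do not determine its height.
3. If ties may be broken arbitrarily, the running time has no primitive recursive bound (Theorem 3.2.2).

These lower bounds do not apply to the round-by-round order printed in [13], which we show to be at most doubly exponential.

The normal strategy has long been known to behave badly in experiments with lexicographic orders [7]. The strongest published lower bounds for Buchberger's algorithm that we know come from the size of its output, following Mayr and Meyer [10]. Such bounds cannot be non-elementary [4], and for integer programs they are only singly exponential.

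Our source of tower growth is the work of Ganardi, Majumdar, Pavlogiannis, Schütze and Zetzsche [6] on bidirected pushdown vector addition systems, which builds on Lazić and Totzke [8]. The encodings in [6] and [10] depend on rules that do not allow cancellation. Such rules cannot be given to our algorithm as input, because the fundamental segments generate a prime ideal and present the free monoid $\mathbf N^m$. Our main construction shows that they nevertheless simulate these systems exactly, as long as the cost stays below a threshold (Theorem 2.4.5).

Section 2.1 describes runs of the algorithm. Section 2.2 gives the systems to be simulated, Section 2.3 builds their matrices, and Section 2.4 proves the simulation and the lower bound. Section 3 compares three ways of ordering the pairs.

## 2 A Lower Bound for Cheapest-First Runs

### 2.1 Runs of the Algorithm

Write $|v|$ for the sum of the coordinates of $v$. A point $p=(y,x)\in\mathbf N^{m+n}$ has *cost* $|y|$, *degree* $|p|$ and *size* $|y+Ax|$. Points with the same value of $y+Ax$ form a *fiber*.

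A *Phase I order* is a term order $\succ$ that compares costs first. This is the order of [13] for $c=0$ and $M$ a constant vector. It also covers every $c\ge0$ if that constant is treated as infinitely large.

A *segment* consists of two points of one fiber, the larger being its *tail* and the smaller its *head*. The fundamental segment of the column $A_j$ joins $(A_j,0)$ to $(0,e_j)$. Given a set $H$ of segments, an *edge* is a translate of a member of $H$ by a non-negative integer vector. Paths may use edges in either direction. A point is *movable* if it is the tail of an edge.

The *peak* of two segments is the component-wise maximum of their tails. Translating both tails to the peak gives two heads, the ends of the *S-vector*. The cost, degree and size of a pair are those of its peak.

**Definition 2.1.1** *A* run *starts with the set $H$ of fundamental segments. While an untreated pair exists, it chooses one and moves the ends of its S-vector down edges until they coincide or neither is movable. If they remain distinct, the segment joining them is added to $H$ and the pair is called* productive. *The run is* cheapest-first *if it always chooses an untreated pair of least cost.*

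No new tail dominates an earlier one, so every run is finite by the Gordan–Dickson lemma. A new segment has at most twice the largest size already present.

Call a pair *settled* if the ends of its S-vector are joined by a path lying strictly below its peak. Treated pairs are settled. A *region* is a set $\Omega$ that contains, with each point $p$, all points $q\le p$ and all points $q\prec p$ of the fiber of $p$. The set $\Omega_K$ of points of cost at most $K$ is a region. We write $p\simeq q$ if a path inside the region joins $p$ to $q$. The next lemma uses the peak removal argument of [13, Lemma 2.2.3].

**Lemma 2.1.2** *Suppose all pairs with peak in the region $\Omega$ are settled, and $p\simeq q$. Then some path from $p$ to $q$ has no point above the larger of $p$ and $q$. Hence $p+t\simeq q+t$ whenever $t\ge0$ and $p+t,\,q+t\in\Omega$.*

*Proof:* Take a simple path in $\Omega$ whose highest point is as low as possible. If that point is interior, it is the common tail of translates of two distinct segments. Their peak lies in $\Omega$, so they are settled. A translate of the settling path bypasses the highest point from below, a contradiction. For the last assertion, translate the path by $t$. □

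**Observation 2.1.3** *Multiply row $i$ of $A$ by a positive integer $M_i$. In any run for the new matrix, all $y_i$-coordinates are multiples of $M_i$. Dividing them by $M_i$ gives a run for $A$ with cost $\sum M_iy_i$, under a term order that compares this cost first.*

We may therefore give the rows weights when proving the lower bound.

### 2.2 Transfer Systems

Let $P$ be a finite set, whose elements we identify with the unit vectors of $\mathbf N^P$. A *congruence* is an equivalence relation preserved by adding a non-negative vector to both sides.

**Definition 2.2.1** *A* transfer *is a quadruple $(a_1,a_2\mid b_1,b_2)$ in $\mathbf N^P$ with $|a_i|\le2$ and $1\le|b_i|\le2$. A congruence $\sim$ is* closed *under it if*
$$a_i+X\sim a_{i'}+Y\ \Longrightarrow\ b_i+X\sim b_{i'}+Y$$
*for all $i,i'\in\{1,2\}$ and $X,Y\in\mathbf N^P$. For a finite system of transfers, $\sim$ denotes the least congruence closed under all of them.*

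The congruence with classes $\{0\}$ and $\mathbf N^P\setminus\{0\}$ is closed, so $X\sim0$ only for $X=0$. This closure is a form of the saturation in [6]. The system below is a version of the iterated exponentiation of [6] and [8], and we include a proof of the exact property that we need.

Fix $d\ge1$. The set $P$ consists of *counters* and *states*. There are two counters $u_j,v_j$ at each level $j=0,\dots,d$. Each counter $\xi$ has two states $s_\xi,s'_\xi$. If $\xi$ has level $0$, we take the transfer $(0,0\mid s_\xi,\,s'_\xi+\xi)$.

If $\xi$ has level $j+1$, it has four more states $o,\lambda,\mu,\nu$, whose subscript $\xi$ we omit. With $u=u_j$ and $v=v_j$, we take

$$
\begin{array}{ll}
(1)\ \ (s_u,s'_u\mid o,\ \lambda), & (2)\ \ (s_u,s'_u\mid o,\ \nu+\xi),\\
(3)\ \ (\lambda+u,\nu+u\mid \lambda+v,\ \mu+v), & (4)\ \ (\lambda+u,\nu+u\mid \mu+v,\ \nu+v),\\
(5)\ \ (s_v,s'_v\mid s_\xi,\ \lambda), & (6)\ \ (s_v,s'_v\mid s'_\xi,\ \nu).
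\end{array}
$$

In this situation put $T=\mathrm{tow}(j)$ and $C_r=(T-r)u+rv$ for $0\le r\le T$.

**Lemma 2.2.2** *Let $\xi=u_d$. Then $s_\xi\sim s'_\xi+\mathrm{tow}(d)\xi$. Every $X\sim s_\xi$ has $\xi$-coordinate $0$, $\mathrm{tow}(d)/2$ or $\mathrm{tow}(d)$.*

*Proof:* We prove the first relation for the counters of each level by induction. Level $0$ is immediate. At level $j+1$, transfers (1) and (2) give the case $r=0$ of
$$\lambda+C_r\sim\nu+C_r+2^r\xi .$$
If this holds for some $r<T$, then (3) and (4) give
$$\lambda+C_{r+1}\sim\mu+C_{r+1}+2^r\xi\sim\nu+C_{r+1}+2^{r+1}\xi .$$
Finally (5) and (6) give $s_\xi\sim\lambda+C_T$ and $s'_\xi\sim\nu+C_T$. Thus $s_\xi\sim s'_\xi+2^T\xi$.

For the second assertion we exhibit a closed congruence. A counter $\xi$ of level $j+1$ has the following *cores*.

| core | $\lambda+C_r$ | $\mu+C_r$ | $\nu+C_r$ | $o$ | $s_\xi$ | $s'_\xi$ |
|---|---|---|---|---|---|---|
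| depth | $r$ | $r$ | $r$ | $0$ | $T$ | $T$ |
| value | $2^r$ | $2^{r-1}$ | $0$ | $1$ | $2^T$ | $0$ |

At level $0$ the cores are $s_\xi$ and $s'_\xi$, with depth $0$ and values $1$ and $0$. We sort the vectors of $\mathbf N^P$ into three kinds.

- A *regular* vector is a core of some $\xi$ plus a vector $Z$ of counters of level at least that of $\xi$. Its *type* is $(\xi,\ \text{depth},\ Z+\text{value}\cdot\xi)$.
- An *overfull* vector either has at least two states, counted with multiplicity, or has one state, belonging to $\xi$, and at some level below that of $\xi$ has more counters than a core with this state.
- All other vectors are *inert*.

Let the overfull vectors form one class, let the regular vectors of each type form a class, and let each inert vector be a class by itself. Overfull vectors stay overfull under addition. Adding a vector to two regular vectors of equal type either keeps their types equal or makes both overfull. So this is a congruence.

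It is closed under a transfer of level $0$. Indeed, if equivalent vectors $X,Y$ contain a state, both results are overfull. Otherwise $X=Y$ and the results have equal type.

For transfers (1)–(6), suppose $a_i+X$ and $a_{i'}+Y$ are equivalent. If they are overfull, so are both results. If they are inert, or regular with $i=i'$, then $i=i'$ and $X=Y$. There remains the regular case with $(i,i')=(1,2)$.

In (1) and (2) we then have $Y=X+Tu$, and in (5) and (6) we have $Y=X+Tv$. Both results are overfull if $X$ has a counter of level $j$, and otherwise the table gives them equal types. In (3) and (4) we have $Y=X+2^r\xi$, where $r<T$ is the common depth. The results have depth $r+1$ and equal types.

Hence every $X\sim s_\xi$ has type $(\xi,T,2^T\xi)$, and the table gives its $\xi$-coordinate. □

### 2.3 The Matrix of a Transfer System

Fix any transfer system, and put $k=100$ and $K=40k$.

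Two columns $h+\alpha$ and $h+\beta$ with a private row $h$ let the algorithm replace $\alpha$ by $\beta$, up to variables of cost zero. Unfortunately they also let it cancel $\alpha$ from a relation. We make $h$ so expensive that this can happen only when few other artificial variables are present. We then divide each transfer into many small replacements, arranged so that these cancellations yield nothing new.

A *torus* is the directed graph on $\{1,\dots,4k\}^2$ with arcs from $(l,l')$ to $(l+1,l')$ and to $(l,l'+1)$, indices being cyclic. Its arcs split into $4k$ horizontal and $4k$ vertical cycles, called *lines*. Each line has one *home arc*, which passes from index $4k$ to index $1$. For $1\le l\le k$, the vertex $(l,l)$ is an *input* and $(2k+l,2k+l)$ is an *output*. The vertex $(2k,2k)$ is the *center*.

Each transfer $\tau=(a_1,a_2\mid b_1,b_2)$ receives two tori, numbered $i=1,2$, and two *controls* $w_\tau,z_\tau$. The *letters* are the elements of $P$, the controls and all arcs. Arcs other than home arcs have weight $2$, and all remaining letters have weight $1$. For a vertex $\rho$ of the $i$th torus of $\tau$, put

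$$
\begin{aligned}
\alpha_\rho&=\text{the sum of the two arcs entering }\rho,\ \text{ plus } z_\tau+a_i \text{ if $\rho$ is an input},\\
\beta_\rho&=\text{the sum of the two arcs leaving }\rho,\ \text{ plus } w_\tau+b_i \text{ if $\rho$ is an output}.
\end{aligned}
$$

These vectors have disjoint supports and total weight at most $11$. To *fire* $\rho$ is to replace $\alpha_\rho$ by $\beta_\rho$. As for marked graphs [2], we view the arc coordinates as tokens. Firing preserves the number of tokens on each line. Let $W_\tau$ be $kw_\tau$ plus the $16k$ home arcs of the tori of $\tau$. Its weight is $17k$.

**Definition 2.3.1** *The matrix of the system has a row for each letter, a row $h_\rho$ of weight $K-11$ for each vertex, and a row $h_\tau$ of weight $K-17k$ for each transfer. The last two kinds of rows are* locks. *The* main columns *are $k\sigma$ for $\sigma\in P$. The* auxiliary columns *are*
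$$h_\rho+\alpha_\rho,\qquad h_\rho+\beta_\rho,\qquad h_\tau+W_\tau,$$
*together with $K+1$ times each unit vector.*

The last columns only ensure full row rank. The tails of their fundamental segments lie outside $\Omega_K$.

For the rest of Section 2, cost is weighted and the region is $\Omega_K$. Every lock weighs more than $K/2$. So the $y$-part of a point of $\Omega_K$ consists of at most one lock and a vector $\delta$ of letters. Its $x$-part consists of a *main part* $X\in\mathbf N^P$ and an auxiliary part. We write $(\delta;X)$ for a point with no lock and no auxiliary part.

Fix a cheapest-first run and stop it at the first moment when no untreated pair has cost at most $K$. The relation $\simeq$ refers to this moment.

**Lemma 2.3.2** *If $X\sim Y$, there are points $p\simeq q$ of cost zero with main parts $X$ and $Y$.*

*Proof:* Write $p\approx q$ if $p+G\simeq q+G'$ for some auxiliary parts $G,G'$. By Lemma 2.1.2 this is an equivalence relation preserved by translations within $\Omega_K$. The fundamental segments give $(k\sigma;0)\approx(0;\sigma)$ and $h_\tau+W_\tau\approx0$. They also give $\alpha_\rho\approx\beta_\rho$, through the point $h_\rho+\alpha_\rho+\beta_\rho\in\Omega_K$.

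Put $Z_\tau=W_\tau-kw_\tau+kz_\tau$. Starting from $Z_\tau+ka_i$, fire each vertex of the $i$th torus once, in lexicographic order. Each firing is possible, and the result is $W_\tau+kb_i$. The weight never exceeds $32k+3k\le K$. Hence $(Z_\tau;a_i)\approx(W_\tau;b_i)$.

Now suppose $(0;a_i+X)\approx(0;a_{i'}+Y)$. Translating by $Z_\tau$ gives $(W_\tau;b_i+X)\approx(W_\tau;b_{i'}+Y)$. Translating these points by $h_\tau$ brings their cost to exactly $K$, and gives $(0;b_i+X)\approx(0;b_{i'}+Y)$. So $\approx$ induces a closed congruence on $\mathbf N^P$, which must contain $\sim$. □

### 2.4 Exactness of the Simulation

Let $\equiv$ be the congruence on non-negative vectors of letters generated by the firings $\alpha_\rho\equiv\beta_\rho$ and the *exchanges* $kU\equiv kU'$ for $U\sim U'$. Congruent vectors are joined by a *chain* of forward firings, backward firings and exchanges.

At any stage of a chain, let $\varphi(\rho)$ be the net number of firings of $\rho$ so far. For any integer function $\varphi$ on the vertices put $\partial\varphi=\sum_\rho\varphi(\rho)(\beta_\rho-\alpha_\rho)$. Its coordinate on an arc from $\rho$ to $\rho'$ is $\varphi(\rho)-\varphi(\rho')$.

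**Lemma 2.4.1** *If $\varphi$ has fewer than $k$ non-zero entries, $\gamma\ge0$ and $\gamma+\partial\varphi\ge0$, then $\gamma\equiv\gamma+\partial\varphi$.*

*Proof:* Split the sets $\{\varphi>0\}$ and $\{\varphi<0\}$ into connected components, ignoring directions. A component has fewer than $k$ vertices. So it contains no directed cycle, and it cannot contain both an input and an output.

Fire each vertex $|\varphi(\rho)|$ times, one component after another. In a positive component fire forward, in topological order. In a negative component fire backward, in the reverse order. Take first the components that never remove a letter other than an arc. The remaining components never add such a letter.

A coordinate that is not an arc then first rises and afterwards falls. The same holds for an arc with both ends in one component. Every other arc changes monotonically. So no coordinate becomes negative. Since $\alpha_\rho$ and $\beta_\rho$ have disjoint supports, every firing is possible. □

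**Lemma 2.4.2** *Let $\delta,\delta'$ have weight at most $11$.*

*(a) If $\delta+kX\equiv\delta'+kY$ with $X,Y\in\mathbf N^P$, then $\delta\equiv\delta'$ and $X\sim Y$.*

*(b) If $\delta\equiv\alpha+\gamma$ and $\delta\equiv\alpha+\gamma'$ with $\alpha,\gamma,\gamma'\ge0$, then $\gamma\equiv\gamma'$.*

*Proof:* Consider a chain starting at $\delta+kX$. Let $\delta$ have $t_1$ tokens on horizontal lines and $t_2$ on vertical lines. Then $t_1+t_2\le11$, so $t_1t_2\le30$. Call a vertex *active* if both of its lines carry a token. Only active vertices can fire, and there are at most $30$ of them.

The horizontal line through an active vertex $\rho$ contains an inactive vertex $\rho_0$. The number $\varphi(\rho)=\varphi(\rho)-\varphi(\rho_0)$ is the change in the number of tokens between $\rho$ and $\rho_0$. So $|\varphi(\rho)|$ is at most the number of tokens on that line, and $\sum|\varphi(\rho)|\le t_1t_2\le30$. The $P$-coordinates of $\delta+\partial\varphi$ therefore lie between $-60$ and $71$.

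Each vector of the chain has the form $\delta+\partial\varphi+kX'$, where $X'$ changes only in exchanges. If the vector dominates $kU$, then $X'\ge U$, because $71<k$. By induction $X'\ge0$ and $X'\sim X$.

In (a), the end of the chain gives $\delta+\partial\varphi-\delta'=k(Y-X')$. The $P$-coordinates on the left have absolute value below $k$. So $Y=X'$ and $\delta'=\delta+\partial\varphi$, and Lemma 2.4.1 applies.

In (b) we have two chains with $X=0$, and hence $X'=0$. Thus $\gamma'=\gamma+\partial(\varphi'-\varphi)$, where $\varphi'-\varphi$ is supported on the active vertices. Lemma 2.4.1 applies again. □

**Lemma 2.4.3** *Suppose $W_\tau+kX\equiv\eta$, where $X\in\mathbf N^P$.*

*(a) The part of $\eta$ outside $P$ has weight at least $17k$.*

*(b) If $\eta=W_\tau+kY$ with $Y\in\mathbf N^P$, then $X\sim Y$.*

*Proof:* Only the two tori of $\tau$ can fire. We drop the subscript $\tau$. An arc from $\rho$ to $\rho'$ that is not a home arc carries $\varphi(\rho)-\varphi(\rho')$ tokens. So on each torus $\varphi$ is non-increasing in both coordinates.

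On torus $i$, let $I_i$ and $O_i$ be the sums of $\varphi$ over the inputs and over the outputs, and let $N_i$ be its value at the center. Then $I_i\ge kN_i\ge O_i$.

(a) The number of controls is $k-\sum_i(I_i-O_i)$. Also $I_i-O_i$ is the number of tokens on the $k$ paths that run from $(l,l)$ through $(2k+l,l)$ to $(2k+l,2k+l)$. These paths share no arc and contain no home arc. So the $16k$ tokens weigh at least $16k+\sum_i(I_i-O_i)$. Adding the controls gives (a).

(b) Let $E$ be the sum of $U'-U$ over the exchanges made so far. Define the integer vector
$$S=w+X+E+\sum_iN_i\big((w+b_i)-(z+a_i)\big).$$
If $\eta_0$ is the current vector with its arcs omitted, then
$$kS=\eta_0+\sum_i(I_i-kN_i)(z+a_i)+\sum_i(kN_i-O_i)(w+b_i).\qquad(*)$$
All terms on the right are non-negative. The vector $S$ changes in three ways.

- At an exchange, $(*)$ gives $S\ge U$, and $U$ is replaced by $U'$.
- Just before a forward firing of center $i$, monotonicity after that firing forces $\varphi\ge N_i+1$ at all inputs. So $S\ge z+a_i$, and $z+a_i$ is replaced by $w+b_i$.
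- Just before a backward firing, likewise $\varphi\le N_i-1$ at all outputs. So $S\ge w+b_i$, and $w+b_i$ is replaced by $z+a_i$.

Thus $S$ always has exactly one control. Each period with control $z$ leads from some $w+b_i+X_1$ to some $w+b_{i'}+X_2$, where $a_i+X_1\sim a_{i'}+X_2$. Since $\sim$ is closed, $b_i+X_1\sim b_{i'}+X_2$. Hence the $P$-part of $S$ is congruent to $X$ whenever the control is $w$.

At the end only home arcs carry tokens, so $\varphi$ is constant on each torus. Then $(*)$ gives $S=w+Y$. □

For $p\in\Omega_K$ with letters $\delta$ and main part $X$, let $[p]$ be the $\equiv$-class of $\delta+kX$. We define a label $\Phi(p)$.

- If $p$ has no lock, $\Phi(p)=[p]$.
- If $p$ has the lock $h_\rho$ and $\delta\equiv\alpha_\rho+\gamma$ for some $\gamma\ge0$, then $\Phi(p)$ is the class of $\gamma+kX$.
- If $p$ has the lock $h_\tau$ and $\delta+kX\equiv W_\tau+kY$ for some $Y\in\mathbf N^P$, then $\Phi(p)$ is the class of $kY$.
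- Otherwise $p$ is *stuck*, and $\Phi(p)$ is the pair formed by its lock and $[p]$.

In the second case $\delta$ has weight at most $11$. So Lemmas 2.4.2(b) and 2.4.3(b) show that $\Phi$ is well defined. The two ends of each fundamental segment in $\Omega_K$ have the same label, namely the class of $k\sigma$ for a main column and the class of $0$ for an auxiliary one.

**Lemma 2.4.4** *If $\Phi(p)=\Phi(q)$, $t\ge0$ and $p+t,\,q+t\in\Omega_K$, then $\Phi(p+t)=\Phi(q+t)$.*

*Proof:* Among points with a given lock, $\Phi(p)$ depends only on $[p]$. For $h_\tau$ this is clear, and for $h_\rho$ it follows from Lemma 2.4.2(a). This proves the lemma when $t$ has a lock, since $p$ and $q$ then have none. It also proves the lemma when $p$ and $q$ are stuck.

In the remaining case we claim that $\Phi(p+t)=\Phi(p)+[t]$, and likewise for $q$. This is immediate unless $p$ has a lock $h_\tau$. In that case Lemma 2.4.3(a) shows that $p$ already has cost $K$. So $t$ has cost zero, $[t]$ is the class of $k$ times its main part, and the claim follows. □

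Before the stopping moment, the run treats only pairs of cost at most $K$. The ends of each new segment are then joined inside $\Omega_K$ by translates of earlier segments. By induction and Lemma 2.4.4, $\Phi$ is constant along every edge inside $\Omega_K$.

If $p\simeq q$ have cost zero and main parts $X,Y$, it follows that $kX\equiv kY$. Lemma 2.4.2(a) then gives $X\sim Y$. Together with Lemma 2.3.2 this proves the simulation theorem.

**Theorem 2.4.5** *Take the weighted matrix of any transfer system, any term order that compares costs first, and any cheapest-first run. Stop when, for the first time, no untreated pair has cost at most $K$. Then $X\sim Y$ if and only if some points of cost zero with main parts $X$ and $Y$ are joined by a path in $\Omega_K$.*

**Theorem 2.4.6** *For each $d\ge1$ there is a non-negative integer matrix of full row rank, with $O(d)$ rows and columns and with row and column sums bounded by an absolute constant, that has the following property. For every Phase I order, every cheapest-first run contains a segment with a coordinate at least $\mathrm{tow}(d)/2$, and creates at least $\mathrm{tow}(d-1)-O(1)$ segments.*

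*Proof:* Take the matrix of the system in Section 2.2. There are $O(d)$ transfers, and each element of $P$ occurs in boundedly many of them. So the matrix has the stated form, also after its weights are removed by Observation 2.1.3.

Let $\xi=u_d$. By Lemma 2.2.2 and Theorem 2.4.5, at the stopping moment a path in $\Omega_K$ joins points of cost zero with main parts $s_\xi$ and $s'_\xi+\mathrm{tow}(d)\xi$. By Lemma 2.1.2 we may assume that all its points have cost zero. Their main parts are congruent to $s_\xi$, so their $\xi$-coordinates lie in $\{0,\mathrm{tow}(d)/2,\mathrm{tow}(d)\}$. Some edge therefore changes this coordinate by at least $\mathrm{tow}(d)/2$.

The fundamental segments have bounded size, and each new segment at most doubles the largest size. This gives the bound on the number of segments. □

**Remark 2.4.7** *The proof needs pairs only to be settled, not treated. The theorem therefore remains true if pairs are discarded by Buchberger's two criteria [1]. These discard a pair when its tails have disjoint supports, or when its peak dominates the tail of a third segment whose pairs with both members are already settled.*

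## 3 Comparison of Rules for Choosing Pairs

Throughout this section the order is a Phase I order. We write $\exp^j$ for the $j$-fold iterate of $D\mapsto2^D$.

### 3.1 Ties Broken by Degree

Let $\Delta$ be the largest size of an element of the reduced Gröbner basis. By [13, Lemma 3.2.2], each such element lies in the Hilbert basis of a cone spanned by elementary vectors of $[I,A]$. The theorems of Carathéodory and Cramer then give $\Delta\le2^{\mathrm{poly}(L)}$.

**Observation 3.1.1** *If all pairs of size at most $\Delta$ are settled, then $H$ is a test set and no further pair is productive.*

Indeed, the points of size at most $\Delta$ form a region that is a union of fibers. The fundamental segments connect each fiber [13, Lemma 2.2.1]. By Lemma 2.1.2 all tails of the reduced Gröbner basis are movable, and hence so is every non-optimal point.

Let $R=\mathbf Q[x_1,\dots,x_n]$, and let $F_j$ be the free $R$-module of polynomials in $x$ and $y$ of $y$-degree at most $j$, with $F_{-1}=0$. For a submodule $U\subseteq F_j$ put
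$$\Gamma(U)=U+\sum_{i=1}^m y_i\,(U\cap F_{j-1}),\qquad \overline U=\bigcup_{t\ge0}\Gamma^t(U).$$

We use Dubé's theorem [4]: an ideal in $N$ variables generated in degree at most $e$ has, for every term order, a Gröbner basis of degree at most $2(e^2/2+e)^{2^{N-1}}$. To apply it to a submodule of a free module, introduce one variable for each basis vector and add all products of two such variables to the ideal. All module orders used below extend to term orders of that ring.

The descent on dimension in the next proof follows an idea of Novikov and Yakovenko [11] for chains of ideals.

**Lemma 3.1.2** *There is an absolute constant $C$ with the following property. If $U\subseteq F_j$ is generated in $x$-degree at most $D$, and $D\ge\max(2,m,n,\operatorname{rank}F_j)$, then $\overline U$ has a Gröbner basis for $\succ$ of $x$-degree at most $\exp^{C(n+1)}(D)$.*

*Proof:* Call a bound *elementary* if it has the form $\exp^{O(1)}(D)$. Put $U_t=\Gamma^t(U)$. The operator $\Gamma$ commutes with localization at each prime of $R$. So if $U_{t+1}$ and $U_t$ agree at a prime, then so do $\overline U$ and $U_t$. Hence $U_{t+1}/U_t$ and $\overline U/U_t$ have the same support.

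Suppose $\overline U/U\neq0$ has dimension $\kappa$. Take a module order that refines $x$-degree, and let $D'$ be an elementary bound on the degree of a Gröbner basis of $U$. The affine Hilbert function of $\overline U/U$ counts the monomials of $\mathrm{in}(\overline U)\setminus\mathrm{in}(U)$.

If such a monomial has exponent at least $D'$ in certain variables, all its multiples by these variables also lie in this set. There can be at most $\kappa$ such variables. So the multiplicity of $\overline U/U$ is at most $\ell=(2D')^n\operatorname{rank}F_j$, which is elementary.

While $\overline U/U_t$ has dimension $\kappa$, so does $U_{t+1}/U_t$, which then contributes at least $1$ to this multiplicity. By additivity, $\overline U/U_\ell$ is zero or has dimension less than $\kappa$.

Next, $\Gamma(U)$ consists of the sums $f_0+\sum y_if_i$ with all $f_i\in U$ and $f_1,\dots,f_m\in F_{j-1}$. Unfold this description $\ell$ times. It presents $U_\ell$ as the image, under a constant matrix, of the intersection of $U^{(m+1)^\ell}$ with the kernel of a constant matrix. After a constant change of basis, this is a single elimination of components in a free module of elementary rank. By Dubé's theorem, $U_\ell$ is generated in elementary degree.

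Replace $U$ by $U_\ell$ and repeat. After at most $n+1$ repetitions we reach $\overline U$. One more use of Dubé's theorem gives the basis for $\succ$. □

**Theorem 3.1.3** *Suppose a run always chooses, among the cheapest untreated pairs, one of least degree. Then its running time is at most $\mathrm{tow}(2^{\mathrm{poly}(L)})$. This applies to the normal strategy whenever the tie-breaking term order refines degree.*

*Proof:* By Observation 3.1.1, productive pairs have cost at most $\Delta$. Let $a$ be the largest column sum of $A$. Put $D_{\Delta+1}=\max(2,m,n,a,(\Delta+1)^m)$, and for $j=\Delta,\dots,0$ put
$$B_j=j+a\exp^{C(n+1)}(D_{j+1}),\qquad D_j=aB_j .$$
We show by downward induction that productive pairs of cost $j$ have size at most $D_j$.

Consider the moment when such a pair is chosen, and identify segments with binomials. Let $U\subseteq F_j$ be generated by those segments of $H$ in $\Omega_j$ that are fundamental or came from pairs of cost above $j$. They have size at most $D_{j+1}$. The module $\overline U$ is preserved by translating a binomial within $\Omega_j$. By induction along the run, it contains all segments of $H$ in $\Omega_j$, and also the segment about to be added.

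Suppose the chosen pair has degree above $B_j$. Let $\Omega$ be the region of points of cost at most $j$ and size at most $B_j$. Since degree is at most size, all pairs with peak in $\Omega$ have been treated.

Let $V$ be the $\mathbf Q$-span of the binomials given by $p\simeq q$ in $\Omega$ and of the monomials of $F_j$ of size above $B_j$. A polynomial of $F_j$ lies in $V$ exactly when its coefficients sum to zero on each $\simeq$-class. By Lemma 2.1.2, $V$ is an $R$-module and $\Gamma(V)=V$. It contains $U$, and hence $\overline U$.

By Lemma 3.1.2, each minimal leading monomial $p$ of $\overline U$ lies in $\Omega$. Since $\overline U\subseteq V$, there is a point $q\prec p$ with $q\simeq p$. So $p$ is movable by Lemma 2.1.2. Then the tail of the new segment is movable too, a contradiction. The chosen pair thus has degree at most $B_j$ and size at most $D_j$.

All segments therefore have size at most $D_0\le\mathrm{tow}(2^{\mathrm{poly}(L)})$. New tails are distinct and reductions descend strictly. So the running time is polynomial in the number of points of size at most $2D_0$. □

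### 3.2 Arbitrary Ties

We now show that Theorem 3.1.3 fails without a rule for ties. Put $\mathcal A_1(N)=2N$, and let $\mathcal A_{i+1}(N)$ be the result of applying $\mathcal A_i$ to $2$ exactly $N-1$ times. Then $\mathcal A_2(N)=2^N$ and $\mathcal A_3(N)=\mathrm{tow}(N)$. The Ackermann function $d\mapsto\mathcal A_d(3)$ has no primitive recursive bound.

A sequence of vectors is *bad* if no term dominates an earlier one. A *move* $(a,b)$ replaces a unit vector $a$ by a vector $b\ge0$ with $|b|\le2$ and support disjoint from that of $a$. The next lemma is a variant of the Ackermann nets of Mayr and Meyer [9].

**Lemma 3.2.1** *For $d\ge2$ there are $O(d)$ moves on $\mathbf N^{2d}$ and a bad sequence $X_0,X_1,\dots$ with $|X_0|=3$, made of at least $\mathcal A_d(3)$ successive applications of these moves.*

*Proof:* Group the unit vectors into $d$ pairs. For either ordering $e,e'$ of the $i$th pair we construct a bad walk from $Ne$ to $\mathcal A_i(N)e'$ that uses only the first $i$ pairs. For $i=1$, apply $(e,2e')$ $N$ times.

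For $i>1$, first replace one $e$ by two copies of a vector of pair $i-1$. Then do the following $N-1$ times: run the walk of level $i-1$ on the contents of pair $i-1$, and apply $(e,0)$. Finally move the resulting $\mathcal A_i(N)$ units to $e'$, one at a time.

The $e$-coordinate never increases. While it is constant, the walk is a translate of a bad walk or has a strictly decreasing coordinate. So the whole walk is bad. Take $i=d$ and $N=3$. □

**Theorem 3.2.2** *For $d\ge2$ there is a matrix of full row rank, with $O(d)$ rows and columns and entries in $\{0,\dots,5\}$, that has, for a suitable Phase I order, a cheapest-first run creating at least $\mathcal A_d(3)$ segments.*

*Proof:* Take $2d$ rows for the coordinates in Lemma 3.2.1, a row $h_r$ for each move $r=(a_r,b_r)$, and one more row $h$. The variables and their columns are
$$x_i:\ e_i,\qquad g_r:\ h_r+b_r,\qquad g'_r:\ h_r+a_r,\qquad f:\ 5h,\qquad f':\ 5h+X_0 .$$
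Break ties in cost lexicographically, with $f$ first and the $g_r$ next. In points of cost zero, a vector of $\mathbf N^{2d}$ stands for the corresponding values of the $x_i$.

Pairs involving the fundamental segment of $f'$ have cost at least $8$. First run cheapest-first until no untreated pair has cost below $8$. In each treated pair involving the segment of $f$, the tails have disjoint supports, and we move both ends of the S-vector to the sum of the two heads. Thus all new segments lie in fibers with $h$-coordinate zero.

The columns of the $x_i$ and $g'_r$ are linearly independent. So every segment of cost zero found so far involves some $g_r$, and by the choice of order its tail does.

The fiber of $h_r+a_r+b_r$ lies in $\Omega_4$. Its only points of cost zero are $g_r+a_r$ and $g'_r+b_r$. By Lemma 2.1.2 an edge joins them. Their supports are disjoint, so this edge is itself a segment $\sigma_r$ of $H$.

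Next treat the pair of fundamental segments of $f$ and $f'$, which has cost $8$. Reduction by the segments of the $x_i$ gives a new segment with tail $f+X_0$ and head $f'$.

Suppose the latest segment has tail $f+X_t+G'$, where $G'$ involves only the $g'_r$, and its head does not contain $f$. Let $r$ be the next move, and pair this segment with $\sigma_r$. The pair has cost zero, so it may be chosen.

One end of its S-vector is $f+X_{t+1}+G'+g'_r$. This point is not movable, because it has cost zero, contains no $g_r$, and the sequence is bad. The other end does not contain $f$, and its reduction cannot introduce $f$. So a segment of the same form is added. This continues through the whole sequence. □

The tails created in any run form a bad sequence whose largest size at most doubles at each step. By the bounds for such sequences in [5], growth of Ackermann type is the worst possible.

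**Remark 3.2.3** *If the run need not be cheapest-first, Theorem 3.2.2 also holds for implementations that cancel common parts of end points. Treat only the pairs of fundamental segments of $g_r,g'_r$, which give the $\sigma_r$, then the pair of $f,f'$, and then the pairs of the walk. The heads along the walk are $f'$ plus sums of the $g_r$, and these are not movable. The two ends always have disjoint supports, so nothing is ever cancelled.*

### 3.3 Treating Pairs in Rounds

In Step 1 of the algorithm as printed in [13], each round treats all pairs of the set present at the start of the round, and reduces by that set.

**Proposition 3.3.1** *The round-by-round algorithm takes time at most $2^{2^{\mathrm{poly}(L)}}$.*

*Proof:* A round that adds a segment of size at most $\Delta$ makes a new point of that size movable. There are at most $(\Delta+1)^{m+n}$ such rounds. In the first round that adds none, all pairs of size at most $\Delta$ are already settled by the set present at its start. By Observation 3.1.1 this round is the last.

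Each round at most doubles the largest size, so all sizes are at most doubly exponential. The same then holds for the number of segments and for the lengths of reductions. □

On the matrices of Theorem 2.4.6, replacing the original order by any cheapest-first rule therefore causes a non-elementary slowdown. We do not know whether the bound in Proposition 3.3.1 is attained, or whether some matrices force a tower on cheapest-first runs that cancel common parts.
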